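# Smallest Robust Credible Regions under Unimodality Preserving Contaminations: Nonexistence and an Iterated Logarithm Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

A robust credible region is a set having posterior probability at least $1-\alpha$ under every prior in a class. For arbitrary ε-contaminations of a base prior, Berger and Berliner showed that the smallest such region has a simple form, but grows without bound as data and prior come into conflict. We study the same problem, for a real parameter, under their class of unimodality preserving contaminations.

Two questions are settled. The first concerns form. For a smooth unimodal likelihood, and a base posterior density whose level sets are null, we characterize the unique optimal randomized region. When it is not a set, no smallest region exists, and the best union of $k$ intervals is too long by $(\kappa+o(1))/k$, with $\kappa>0$ explicit. This happens for all large regular samples centered away from the prior mode, and for all large observations $x$ on a normal mean. The second question concerns size. For a normal mean and every continuous, positive, strictly unimodal base prior, the infimal length $L(x)$ tends to infinity, and $\limsup L(x)/\sqrt{2\log\log x}\ge 1-\alpha$. The constant is attained, and an integral test determines which growth rates are possible.

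*AMS subject classifications.* Primary 62F15; Secondary 62F35, 62F25.

*Key words and phrases.* Robust Bayes, ε-contamination, unimodality, credible regions, least favorable prior, integral test.

## Table of Contents

1. Introduction
2. The Form of Optimal Regions
3. Nonexistence of a Smallest Region
4. The Size of Optimal Regions
5. Conclusions

Appendix

## 1. Introduction

### 1.1 The Problem

Let $\Gamma$ be a class of priors and fix $0<\alpha<1$. A measurable set is *Γ-credible* if its posterior probability is at least $\gamma=1-\alpha$ for each $\pi\in\Gamma$. One would like to report the Γ-credible set of least Lebesgue measure.

Berger and Berliner (1983, Theorem 2.4) found this set for the priors $(1-\varepsilon)\pi_0+\varepsilon q$ with $q$ arbitrary. Apart from ties, it is the union of a likelihood region and a highest posterior density region for $\pi_0$. In the normal case it consists of at most two intervals, but its length tends to infinity with the observation. They took this as evidence that the class is too large.

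The class they preferred admits only contaminations that leave the prior unimodal. For it they found the Type II maximum likelihood (ML-II) prior, whose posterior behaves well under conflict. The corresponding analysis of credible regions was left open as difficult (their Section 1.3). We ask whether the simple form of the optimal region survives in the smaller class, and whether its growth can be stopped, perhaps by a good choice of $\pi_0$. Both answers are negative, and both failures can be measured sharply.

### 1.2 The Class of Priors

A *base prior* will always be a positive continuous probability density $\pi_0$ on $\mathbb R$ that is strictly increasing on $(-\infty,0]$ and strictly decreasing on $[0,\infty)$. Fix $0<\varepsilon<1$ and $\varepsilon'\ge0$, and put
$$p=(1-\varepsilon)\pi_0,\qquad h=(1+\varepsilon')\pi_0(0).$$
Let $\mathcal U$ be the set of integrable functions $\pi$, with $p\le\pi\le h$, that are nondecreasing on $(-\infty,0)$ and nonincreasing on $(0,\infty)$. The unimodality preserving class of Berger and Berliner (1983, Section 3; 1986) is
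$$\Gamma=\{\pi\in\mathcal U:\textstyle\int\pi=1\}.$$

Write $f(\theta)=f(x|\theta)$ for the likelihood. We use two conditions.

**(A1)** $f$ is positive, integrable and continuously differentiable, with $f'>0$ on $(-\infty,\hat\theta)$ and $f'<0$ on $(\hat\theta,\infty)$. By reflection we take $\hat\theta\ge0$.

**(A2)** Every level set $\{f\pi_0=c\}$ has Lebesgue measure zero.

Condition (A1) is assumed throughout, and (A2) only where stated. For a normal likelihood, (A2) holds if $\pi_0$ is log-concave, or analytic on each side of 0.

Let $L$ be the infimum of the Lebesgue measure $|C|$ over Γ-credible sets $C$. Let $L_k$ be the infimum over those that are unions of at most $k$ intervals.

### 1.3 Summary of Results

Under (A1) and (A2), Section 2 shows that the optimal randomized region is unique. It contains likelihood regions and a highest posterior density region, as before. It can also have a third part $D$, on which $\theta$ is included with probability $\psi^*(\theta)=\gamma-\lambda/f(\theta)$ for a constant $\lambda\ge0$. A smallest Γ-credible set exists exactly when $D$ is empty, and
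$$\lim_{k\to\infty}k(L_k-L)=\frac12\Big(\int_D\sqrt{\psi^*(1-\psi^*)f'/f}\Big)^2 .$$
Under the same conditions, Section 3 shows that $D$ is nonempty in large regular samples centered away from 0, and for every sufficiently large normal observation. It is also nonempty for the numbers used in Berger and Berliner's own example.

Section 4 finds the large sample limit of $L$ and then treats $X\sim\mathcal N(\theta,1)$ as $x\to\infty$. Let $m(x)$ be the marginal density of $X$ under $\pi_0$. For every base prior and each fixed $k$,
$$L(x)=(1-\alpha)R(x)+O(1),\qquad L_k(x)=R(x)+O(1),\qquad R(x)=\sqrt{2\log\frac1{x\,m(x)}} .$$
An integral test then gives the best growth obtainable by choice of $\pi_0$.

### 1.4 Relationship to Earlier Work

The closest work is the solution for arbitrary contaminations, in Berger and Berliner (1983) and Sivaganesan, Berliner and Berger (1993). It rests on a formula of Huber (1973). Wasserman (1989) and Al-Labadi and Evans (2017) prove other optimal robustness properties of likelihood type regions under arbitrary contamination. Pericchi and Walley (1991) compare robust intervals for a normal mean across several classes.

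Under unimodality constraints, Sivaganesan and Berger (1989) and Sivaganesan (1989) find ranges of given posterior quantities. They do not optimize over sets. To our knowledge, the form and size of the optimal region under these constraints have not been determined before. Smallest robust regions also occur in the imprecise probability literature, where they are defined as minimizers (Hutter (2009); Caprio, Sale and Hüllermeier (2025)). Section 3 shows that such a minimizer can fail to exist in a standard model.

Several of our tools are borrowed. The linearization (1.1) below is standard (Lavine, Wasserman and Wolpert (1993)), as are least favorable priors and randomized regions (see Geyer and Meeden (2005) for the latter). The spacing of cells in Theorem 2.2 follows the point density idea of quantization theory (Bennett (1948)). The connection between barely integrable mixing densities and the iterated logarithm is familiar from sequential analysis (Robbins (1970)).

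### 1.5 Notation and a Reduction

An *inclusion function*, or randomized region, is a measurable $\psi:\mathbb R\to[0,1]$. Define
$$S(\psi,\pi)=\int(\psi-\gamma)f\pi,\qquad M=\int fp. \tag{1.1}$$
Call $\psi$ *credible* if $S(\psi,\pi)\ge0$ for all $\pi\in\Gamma$. Thus $C$ is Γ-credible if and only if $1_C$ is credible. Call $\psi$ *optimal* if it minimizes $\int\psi$ among credible inclusion functions.

In this definition $\Gamma$ may be replaced by
$$\bar\Gamma=\{\pi\in\mathcal U:\textstyle\int\pi\le1\}.$$
Indeed, if $\pi\in\bar\Gamma$ and $n$ is large, then $\max(\pi,y_n1_{[0,n]})\in\Gamma$ for some $0\le y_n\le1/n$. This modification changes $S$ by at most $n^{-1}\int f$.

Members of $\mathcal U$ are taken to be left continuous on $(0,\infty)$. The standard normal density and c.d.f. are $\phi$ and $\Phi$.

## 2. The Form of Optimal Regions

### 2.1 Preliminaries

**Lemma 2.1.** Let $\psi$ be credible, and let $I_1,\dots,I_N$ be bounded nonoverlapping intervals, none having 0 in its interior. Let $J_i\subset I_i$ be the interval that starts at the endpoint of $I_i$ nearer to 0 and satisfies $\int_{J_i}f=\int_{I_i}\psi f$. Replacing $\psi$ by $1_{J_i}$ on each $I_i$ preserves credibility. Consequently $L\le\int\psi$ whenever $\psi$ is credible and has bounded support.

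*Proof.* Let $\pi\in\bar\Gamma$, and let $y_i$ be its value at the other endpoint of $J_i$. (If $J_i$ is a point, nothing is changed on $I_i$.) Monotonicity gives $(1_{J_i}-\psi)(\pi-y_i)\ge0$ on $I_i$. Integrating against $f$ yields $\int_{I_i}(1_{J_i}-\psi)f\pi\ge0$, which proves the first claim. For the second, use fine partitions and the bound $|J_i|\le(\sup_{I_i}f/\inf_{I_i}f)\int_{I_i}\psi$. ||

**Lemma 2.2.** An optimal $\psi$ exists, and $\int\psi=L$. There are $\pi^*\in\bar\Gamma$ and $c>0$ such that every optimal $\psi$ satisfies
$$S(\psi,\pi^*)=0,\qquad \psi=1\text{ a.e. on }\{f\pi^*>c\},\qquad\psi=0\text{ a.e. on }\{f\pi^*<c\}. \tag{2.1}$$
For each optimal $\psi$ there is a $\lambda\in[0,\alpha M/\varepsilon]$, with $\lambda(1-\int\pi^*)=0$, such that
$$\int w\,(\pi-\pi^*)\ge0\quad\text{for all }\pi\in\mathcal U,\qquad\text{where } w=(\psi-\gamma)f+\lambda . \tag{2.2}$$

*Proof.* Large intervals are Γ-credible, since $\pi\le h$ and $\int f\pi\ge M$ on $\bar\Gamma$. The credible functions form a weak\* compact subset of $L^\infty$, on which $\int\psi$ is lower semicontinuous. Hence a finite minimum $\ell>0$ is attained.

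Let $\Psi$ be the set of all inclusion functions with $\int\psi\le\ell$. It is convex and weak\* compact. The set $\bar\Gamma$ is convex, and is compact in $L^1(f\,d\theta)$ by Helly's selection theorem, Fatou's lemma and dominated convergence. We have $\max_\Psi\min_{\bar\Gamma}S=0$, since a positive value would allow a maximizer to be multiplied by $1-\delta$ and remain credible.

By Sion (1958), a function that is affine and continuous in each argument, on a product of compact convex sets, has max min equal to min max. So some $\pi^*\in\bar\Gamma$ has $S(\cdot,\pi^*)\le0$ on $\Psi$. Every optimal $\psi$ therefore has $S(\psi,\pi^*)=0$ and maximizes $\int\psi f\pi^*$ over $\Psi$.

Choose $c>0$ with $|\{f\pi^*>c\}|\le\ell\le|\{f\pi^*\ge c\}|$. The Neyman–Pearson lemma gives (2.1). Since $f\pi^*\le hf\to0$ at infinity, $\psi$ has bounded support, and Lemma 2.1 gives $\ell=L$.

Finally, $\pi^*$ minimizes the linear functional $S(\psi,\cdot)$ over the convex set $\mathcal U$ subject to $\int\pi\le1$, and $p$ satisfies this constraint strictly. The Lagrange multiplier theorem (Luenberger (1969), Section 8.3) gives $\lambda\ge0$ satisfying (2.2) and $\lambda(1-\int\pi^*)=0$. Taking $\pi=p$ in (2.2) gives $\lambda\varepsilon\le S(\psi,p)\le\alpha M$. ||

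### 2.2 The Optimal Inclusion Function

**Theorem 2.1.** Assume (A1) and (A2). The optimal inclusion function $\psi^*$ is unique up to null sets. There are constants $a\le0$, $\eta\in(0,\infty]$ and $0\le s\le t\le\hat\theta$ such that, with
$$A=(a,0)\cup\{\theta>0:f>\eta\},\qquad B=\{fp>c\},\qquad D=\{\theta\in(s,t):fp<c\},$$
we have
$$\psi^*=\begin{cases}1&\text{on }A\cup B,\\ \gamma-\lambda/f&\text{on }D,\\0&\text{elsewhere.}\end{cases} \tag{2.3}$$
On the open set $D$ we have $0<\psi^*<1$ and $\pi^*=c/f>p$. A smallest Γ-credible set exists if and only if $D$ is empty.

*Proof.* Fix an optimal $\psi$ and its multiplier $\lambda$. Put $T=\max(p,c/f)$.

*Step 1: the set $P=\{f\pi^*=c\}$.* The function $f\pi^*$ is strictly increasing on $(-\infty,0)$ and strictly decreasing on $(\hat\theta,\infty)$. Using (A2), almost every $\theta\in P$ therefore has the following properties:

- $0<\theta<\hat\theta$ and $\pi^*(\theta)>p(\theta)$;
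- $\theta$ is a Lebesgue point of $w$;
- $\pi^*$ is differentiable at $\theta$, with derivative $(c/f)'(\theta)<0$.

Let $P^\circ$ be the set of such points. For $\theta\in P^\circ$ and small $\delta$, we remain in $\mathcal U$ if we replace $\pi^*$ by the constant $\pi^*(\theta)$ on $(\theta,\theta+\delta)$. The same holds for $(\theta-\delta,\theta)$. Insert these two functions in (2.2), divide by $\delta^2$, and let $\delta\to0$. The first gives $w(\theta)\ge0$ and the second $w(\theta)\le0$. Hence $\psi=\gamma-\lambda/f$ on $P^\circ$, and in particular $\gamma f\ge\lambda$ there.

Now let $\theta_1<\theta_2$ lie in $P^\circ$. The function $T$ is nonincreasing between them and agrees with $\pi^*$ at both. So replacing $\pi^*$ by $T$ on $(\theta_1,\theta_2)$ gives a member of $\mathcal U$. Almost everywhere on that interval, $\pi^*>T$ implies $\psi=1$ and $w>0$, while $\pi^*<T$ implies $\psi=0$ and $w=\lambda-\gamma f<0$. Thus (2.2) forces $\pi^*=T$ almost everywhere there, and hence everywhere there by monotonicity.

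Put $s=\inf P^\circ$ and $t=\sup P^\circ$, with $s=t=0$ if $P^\circ$ is empty. Then $\pi^*=T$ on $(s,t)$, so $D\subset P$ and $P\setminus D$ is null. On $D$ we have $\gamma f>\lambda$, and so $0<\gamma-\lambda/f<1$.

*Step 2: the set $\{f\pi^*>c\}$.* Let $E=\{\theta>0:\pi^*>T\}$, a bounded set. Given $\theta\in E$, choose $y<\pi^*(\theta)$ and a left neighborhood $J$ of $\theta$ on which $T<y$. Then $w>0$ a.e. on $J$. Lowering $\pi^*$ on $J$ to the constant $\max\{y,\pi^*(\theta+)\}$ gives a member of $\mathcal U$. By (2.2), $\pi^*$ already equals this constant on $J$. Since $y<\pi^*(\theta)$, the constant is $\pi^*(\theta+)=\pi^*(\theta)$.

Thus $\pi^*$ is continuous, with left derivative zero, at each point of $E$. It follows that $E$ is open and that $\pi^*$ is constant on each of its components.

Let $(e_1,e_2)$ be a component, with constant $y_0$. Since $e_2\notin E$, left continuity gives $y_0=T(e_2)$. As $y_0>p(e_2)$, this means $y_0f(e_2)=c$. But $y_0f>c$ on $(e_1,e_2)$, so $e_2>\hat\theta$, and
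$$f\pi^*<c\quad\text{on }(e_2,\infty). \tag{2.4}$$
Hence $E$ has at most one component. Put $\eta=c/y_0$, or $\eta=\infty$ if $E$ is empty.

If $\theta>0$ and $f(\theta)>\eta$, then $\theta<e_2$, so $\pi^*(\theta)\ge y_0$ and $f\pi^*>c$ at $\theta$. Conversely, if $f\pi^*>c$ at a point $\theta>0$ outside $B$, then $\theta\in E$ and $f(\theta)>\eta$. On $(-\infty,0)$, the set $\{f\pi^*>c\}$ is empty or an interval ending at 0. So $\{f\pi^*>c\}=A\cup B$ up to at most two points, and (2.3) follows.

*Step 3: uniqueness.* The set $P$ does not depend on $\psi$. Two optimal functions agree off $P$ by (2.1), and have the forms $\gamma-\lambda_1/f$ and $\gamma-\lambda_2/f$ on $P$. Their integrals are equal, so they coincide. A set is a smallest Γ-credible set exactly when its indicator is optimal, which proves the last assertion. ||

**Comments.** 1. For arbitrary contaminations, the third part of the optimal region only breaks ties in the base posterior, and is null under (A2). Here the least favorable prior $\pi^*$ creates ties of its own, by making the posterior flat on $D$.

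2. For a finite class of prior densities, randomization could be removed at no cost (Dvoretzky, Wald and Wolfowitz (1951)). The next theorem gives the cost for $\Gamma$.

### 2.3 Unions of k Intervals

**Theorem 2.2.** Assume (A1) and (A2), and put $\omega=\{\psi^*(1-\psi^*)f'/f\}^{1/2}$ on $[0,\hat\theta]$. Then
$$\lim_{k\to\infty}k(L_k-L)=\frac12\Big(\int_D\omega\Big)^2 .$$
The limit is positive exactly when no smallest Γ-credible set exists.

*Proof.* If $\hat\theta=0$, then $\psi^*$ is the indicator of an interval and there is nothing to prove. So let $\hat\theta>0$. Note that $\omega>0$ on $D$ and $\omega=0$ off $D$.

*Upper bound.* By (2.3) and (A2), $\psi^*$ is continuous almost everywhere, and hence Riemann integrable. Fix $\delta>0$ and let $N=\int_0^{\hat\theta}(\omega+\delta)$. Divide $[0,\hat\theta]$ into $k$ cells $I_i=[a_i,a_i+d_i]$ with $\int_{I_i}(\omega+\delta)=N/k$. Then $d_i\le N/(\delta k)$.

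Apply Lemma 2.1 to these cells. Outside $[0,\hat\theta]$, $\psi^*$ is the indicator of at most two intervals. We therefore obtain a Γ-credible union of at most $k+2$ intervals.

Let $\psi_i$ and $\xi_i$ be the mean and the oscillation of $\psi^*$ on $I_i$. Then $|J_i|=\psi_id_i+O(d_i^2)$. Since $\int_{I_i}(1_{J_i}-\psi^*)f=0$, we have, uniformly in $i$,
$$\begin{aligned}|J_i|-\int_{I_i}\psi^*&=-\int_{I_i}(1_{J_i}-\psi^*)\Big(\frac f{f(a_i)}-1\Big)\\&=\frac12\,\frac{f'(a_i)}{f(a_i)}\,\psi_i(1-\psi_i)\,d_i^2+\{O(\xi_i)+o(1)\}d_i^2\\&=\frac12\Big(\int_{I_i}\omega\Big)^2+\{O(\xi_i)+o(1)\}d_i^2 .\end{aligned}$$
Riemann integrability gives $\sum\xi_id_i\to0$, so the error terms sum to $o(1/k)$. Hence $L_{k+2}-L\le N^2/(2k)+o(1/k)$. Let $\delta\to0$.

*Lower bound.* Suppose $D$ is nonempty. Choose Γ-credible sets $C_k$, each a union of at most $k$ disjoint closed intervals $[a_i,b_i]$ listed from left to right, with $|C_k|\le L_k+k^{-2}$. By the upper bound, every weak\* limit point of $1_{C_k}$ is optimal. Uniqueness then gives $1_{C_k}\to\psi^*$ weak\*.

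Fix a finite union $F$ of compact intervals in $D$. Fix also a smooth function $\beta$, supported in a compact interval of $D\setminus F$, with $\int\beta=1$. Consider those cells $I_i=[a_i,a_{i+1}]$ that are contained in $F$, and put
$$u_i=b_i-a_i,\qquad v_i=a_{i+1}-b_i,\qquad d_i=u_i+v_i,\qquad Q=\sum d_i^2 .$$
Because $0<\psi^*<1$ on $D$, no fixed interval in $F$ can lie in $C_k$, or in its complement, for infinitely many $k$. Therefore $\max d_i\to0$, and the cells cover $F$ except for a set of measure $o(1)$.

Let $\Delta=\pi^*(b_i)-\pi^*$ on $I_i$, and $\Delta=0$ off the cells. Then $\mu=\int\Delta=O(Q)\to0$. Put
$$\pi=\pi^*+\Delta-\mu\beta .$$
On compact subsets of $D$, both $\pi^*-p$ and $-(\pi^*)'$ are bounded away from zero. Also $\int\pi=\int\pi^*$. Hence $\pi\in\bar\Gamma$ for large $k$.

By (2.1),
$$S(1_{C_k},\pi^*)=\int(1_{C_k}-\psi^*)f\pi^*\le c\,(|C_k|-L).$$
Since $(\psi^*-\gamma)f$ is constant on $D$, and $\pi-\pi^*$ is supported in $D$ with integral zero,
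$$0\le S(1_{C_k},\pi)=S(1_{C_k},\pi^*)+\int(1_{C_k}-\psi^*)f\,(\Delta-\mu\beta).$$
The term involving $\beta$ is $o(Q)$, by weak\* convergence. On $I_i$ we have $f\Delta=c\{f/f(b_i)-1\}$. Expanding $f$ about $b_i$ and combining the last two displays gives
$$|C_k|-L\ge\frac12\sum_i\frac{f'(b_i)}{f(b_i)}\Big[\{1-\psi^*(b_i)\}u_i^2+\psi^*(b_i)v_i^2\Big]-o(Q).$$

For $0\le y\le1$ we have $(1-y)u^2+yv^2\ge y(1-y)(u+v)^2$. Also $\omega$ is bounded away from zero on $F$, and there are at most $k$ cells. By the Cauchy–Schwarz inequality,
$$|C_k|-L\ge\big(\tfrac12-o(1)\big)\sum_i\omega(b_i)^2d_i^2\ge\frac{1-o(1)}{2k}\Big(\sum_i\omega(b_i)d_i\Big)^2 .$$
The last sum converges to $\int_F\omega$. Let $F$ increase to $D$. ||

## 3. Nonexistence of a Smallest Region

### 3.1 A Criterion

Put $\eta_0=\alpha M/(\gamma\varepsilon)$.

**Lemma 3.1.** Assume (A1) and (A2), and suppose a smallest Γ-credible set exists. Up to a null set it is $C=\{\theta\ne0:f\pi^*>c\}$, and
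$$\alpha M\le\alpha\int f\pi^*=\int_{C^c}f\pi^* . \tag{3.1}$$
Let $l=\inf C$.

(a) If $l\le0$, then $c\le hf(0)$.

(b) If $l>0$, then $l<\hat\theta$, $c=f(l)p(l)$ and $f(l)\le\eta_0$. Moreover $\int\pi^*=1$, and $\pi^*=p$ a.e. on $\{f<f(l)\}$.

*Proof.* The form of $C$ follows from Theorem 2.1 and its proof, and (3.1) from $S(1_C,\pi^*)=0$. Part (a) holds because $hf>c$ on $C$.

Let $l>0$. We have $f\pi^*\le c$ to the left of $l$, and $f\pi^*>c$ at points decreasing to $l$. Since $\pi^*$ is nonincreasing, it is continuous at $l$, and $f(l)\pi^*(l)=c$. Also $l<\hat\theta$, since $f\pi^*$ decreases beyond $\hat\theta$.

Suppose that $y=\pi^*(l)$ exceeds $p(l)$. Then the points of $C$ near $l$ belong to the set $E$ of Step 2 above. So $E=(l,e_2)$, $\pi^*=y$ on $E$, and $C=E$ by (2.4). Let $v=\sup\{\theta:\pi^*(\theta)=y\}\ge e_2$.

For small $\delta$, replace $\pi^*$ on $(l,\infty)$ by $\min(\pi^*,y-\delta)$. Dividing (2.2) by $\delta$ and letting $\delta\to0$ gives $\int_l^vw\le0$, and hence $\int_l^v(1_C-\gamma)f\le0$. But then
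$$S(1_C,\pi^*)=y\int_l^v(1_C-\gamma)f-\gamma\int_{(l,v)^c}f\pi^*<0,$$
a contradiction. Thus $\pi^*(l)=p(l)$.

If $\gamma f(l)>\lambda$, then $w<0$ on some interval $(l-\delta,l)$. Raising $\pi^*$ there to the constant $\pi^*(l-\delta)\ge p(l-\delta)>\pi^*(l)$ would contradict (2.2). Hence $\gamma f(l)\le\lambda\le\alpha M/\varepsilon$. In particular $\lambda>0$, so $\int\pi^*=1$.

Finally, $w>0$ on $\{f<f(l)\}$. Since $\pi^*(l)=p(l)$, replacing $\pi^*$ by $p$ on this set gives a member of $\mathcal U$. The last claim now follows from (2.2). ||

**Theorem 3.1.** Assume (A1) and (A2), and let $\eta_1=\max\{f(0),\eta_0\}$. If
$$h\int\min(f,\eta_1)<\alpha M, \tag{3.2}$$
then no smallest Γ-credible set exists.

*Proof.* Suppose one exists. In both cases of Lemma 3.1 we have $c\le h\eta_1$. Thus $f\pi^*\le h\min(f,\eta_1)$ a.e. off $C$, and (3.1) contradicts (3.2). ||

### 3.2 Large Samples

Call a sequence of likelihoods $f_n$ satisfying (A1) *regular at* $\theta^\circ$ if $\hat\theta_n\to\theta^\circ$ and there are $\sigma_n\to0$ such that, after each $f_n$ is multiplied by a suitable constant,
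$$\int|f_n(\hat\theta_n+\sigma_nt)-\phi(t)|\,dt\to0 . \tag{3.3}$$
This is the usual normal approximation to the likelihood. For i.i.d. $\mathcal N(\theta^\circ,1)$ data it holds almost surely, with $\sigma_n=n^{-1/2}$.

**Corollary 3.1.** Let $f_n$ be regular at $\theta^\circ>0$ and satisfy (A2). For all large $n$, no smallest Γ-credible set exists.

*Proof.* By (3.3), $M/\sigma_n\to p(\theta^\circ)>0$, so $\eta_0\to0$. Also $\hat\theta_nf_n(0)\le\int f_n\to0$. Thus $\eta_1\to0$, and (3.3) shows that the left side of (3.2) is $o(\sigma_n)$. ||

### 3.3 The Normal Distribution

**Theorem 3.2.** Let $X\sim\mathcal N(\theta,1)$. For every base prior there is an $x_0$ such that no smallest Γ-credible set exists at any $x\ge x_0$ for which (A2) holds.

*Proof.* Suppose one exists, and use the notation of Lemma 3.1. The complement of $C$ meets each of $(-\infty,0)$ and $(x,\infty)$ in a half-line. Since $\pi^*$ is monotone there, and $\Phi(-u)/\phi(u)<3/2$ for $u\ge0$, each half-line contributes at most $3c/2$ to the last integral in (3.1). The interval $[0,x]$ contributes at most $cx$. Hence
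$$\alpha M\le\alpha\int f\pi^*\le c\,(x+3). \tag{3.4}$$
For $x\ge2$ we have $M\ge p(2)\phi(x-1)$. For large $x$ this is incompatible with (3.4) and $c\le h\phi(x)$. So $l>0$.

Now $c\le\eta_0p(l)$, and (3.4) gives $p(l)\ge\gamma\varepsilon/(x+3)$. As $p$ is decreasing and integrable on $(0,\infty)$, $\theta p(\theta)\to0$. Hence $l<x/2$ for large $x$.

The excess $\pi^*-p$ has mass $\varepsilon$ and is carried by $(l,2x-l)$. With $d=\varepsilon/(2h)$, at most half of this mass lies in $(l,l+d)$. Therefore $\pi^*(l+d)\ge\varepsilon/(4x)$. Integrating over $(l+d/2,l+d)$ gives, for large $x$,
$$\int f\pi^*\ge\frac{\varepsilon d}{8x}\,f(l+d/2)\ge\frac{\varepsilon d}{8x}\,f(l)\,e^{dx/4-d^2/8}.$$
Since $c\le hf(l)$, this contradicts (3.4) for large $x$. ||

**Example 1.** Take $X\sim\mathcal N(\theta,1)$, $\pi_0=\mathcal N(0,2)$, $\varepsilon=.2$, $\alpha=.05$ and $x=4$. These are the values in Example 2 of Berger and Berliner (1983). With $\varepsilon'=\varepsilon$, no smallest Γ-credible set exists. The calculation is in the Appendix.

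## 4. The Size of Optimal Regions

Condition (A2) is not needed in this section.

### 4.1 Preliminaries

Define $z>0$ by $\Phi(-z)=\alpha/(1+\alpha)$. For $r\ge b>0$, let $\chi_{r,b}$ equal $\gamma$ on $(-r,-b)$, 1 on $[-b,b]$, and 0 elsewhere. Its integral is $\gamma r+(1+\alpha)b$.

For $H>1$, define $b=b(H)>0$ and $r=r(H)>0$ by
$$r^2=b^2+2\log H,\qquad(1+\alpha)\Phi(-b)+\gamma H\Phi(-r)=\alpha, \tag{4.1}$$
and put
$$\Lambda(H)=\gamma\, r(H)+(1+\alpha)\,b(H).$$
After substituting for $r$, the left side of the second equation decreases strictly in $b$, from a value above $\alpha$ to 0. So the solution is unique and continuous in $H$, and $b>z$. Since $H\Phi(-r)\le H\phi(r)/r=\phi(b)/r$, we have $b=z+O(1/r)$. Hence, as $H\to\infty$,
$$\Lambda(H)=\gamma\sqrt{2\log H}+(1+\alpha)z+O\big((\log H)^{-1/2}\big). \tag{4.2}$$

**Lemma 4.1.** (a) Let $r\ge b>0$. If $\rho\ge0$ is nonincreasing on $[-b,\infty)$ and $\phi\rho$ is integrable, then
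$$\int(\chi_{r,b}-\gamma)\phi\rho\ \ge\ \rho(b)\{\alpha-(1+\alpha)\Phi(-b)\}-\gamma\int_{-\infty}^{-r}\phi\rho .$$

(b) Let $\chi$ be an inclusion function, and put $G(t)=\int_{-\infty}^t(\chi-\gamma)\phi$. Let $r$ and $b$ be given by (4.1). If
$$G(\infty)+(H-1)G(t)\ge-\delta\quad\text{for all }t\in[-r,-b],$$
then $\int\chi\ge\Lambda(H)-\delta/\phi(b)$.

*Proof.* (a) Use $\rho\ge\rho(b)$ on $[-b,b]$ and $\rho\le\rho(b)$ on $(b,\infty)$.

(b) Let $\rho$ equal $H$ on $(-\infty,-r]$, $\phi(b)/\phi$ on $[-r,-b]$, and 1 on $[-b,\infty)$. This function is an average of the functions $1+(H-1)1_{(-\infty,t]}$ over $t\in[-r,-b]$. Hence $\int(\chi-\gamma)\phi\rho\ge-\delta$. By (4.1), $\int(\chi_{r,b}-\gamma)\phi\rho=0$. Finally, $(\chi-\chi_{r,b})\{\phi\rho-\phi(b)\}\le0$ everywhere, so
$$\phi(b)\int(\chi-\chi_{r,b})\ge\int(\chi-\chi_{r,b})\phi\rho\ge-\delta .\quad||$$

### 4.2 Large Samples

For $\theta>0$ let
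$$\bar y(\theta)=\max\Big\{y\le h:\int_0^\theta(y-p)_+\le\varepsilon\Big\}.$$
This function is continuous and exceeds $p$. Every $\pi\in\bar\Gamma$ satisfies $\pi\le\bar y$ on $(0,\infty)$.

**Theorem 4.1.** Let $f_n$ be regular at $\theta^\circ>0$, and put $H=\bar y(\theta^\circ)/p(\theta^\circ)$. Then $L/\sigma_n\to\Lambda(H)$. The limit strictly exceeds the usual normal length $2\Phi^{-1}(1-\alpha/2)$.

*Proof.* Use the coordinate $t=(\theta-\hat\theta_n)/\sigma_n$, and write $\chi(t)=\psi(\theta)$ and $\rho(t)=\pi(\theta)$. By (3.3),
$$S(\psi,\pi)/\sigma_n=\int(\chi-\gamma)\phi\rho+o(1),$$
uniformly in $\psi$ and in $\pi\in\bar\Gamma$.

Take $\chi=\chi_{r+\delta,b+\delta}$, with $r,b$ from (4.1) and $\delta>0$. By Lemma 4.1(a) and dominated convergence,
$$\liminf_n\ \min_{\pi\in\bar\Gamma} S(\psi,\pi)/\sigma_n\ \ge\ p(\theta^\circ)\{\alpha-(1+\alpha)\Phi(-b-\delta)-\gamma H\Phi(-r-\delta)\}>0 .$$
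Lemma 2.1, followed by $\delta\to0$, gives $\limsup L/\sigma_n\le\Lambda(H)$.

For the converse fix $1<H'<H$ and put $y=H'p(\theta^\circ)$. For large $n$, the functions $\max(p,\,y1_{[0,\hat\theta_n+\sigma_nt]})$ belong to $\bar\Gamma$ for all $t\in[-r(H'),-b(H')]$. Every credible $\psi$ therefore has $G(\infty)+(H'-1)G(t)\ge-o(1)$, uniformly on this range. Lemma 4.1(b) gives $\liminf L/\sigma_n\ge\Lambda(H')$. Let $H'\to H$.

The last claim follows from the Neyman–Pearson lemma, because $\int\chi_{r,b}\,\phi=\gamma+\gamma(H-1)\Phi(-r)>\gamma$. ||

### 4.3 Conflict between Data and Prior

From now on $X\sim\mathcal N(\theta,1)$ and $x\to\infty$. Put
$$m(x)=\int\phi(x-\theta)\pi_0(\theta)\,d\theta,\qquad R=R(x)=\sqrt{2\log\{1/(x\,m(x))\}} .$$
For $x\ge2$,
$$\pi_0(2)\phi(x-1)\le m(x)\le\pi_0(x/2)+\pi_0(0)\Phi(-x/2)=o(1/x).$$
Thus $R\to\infty$, and $R\le x$ for large $x$.

Two inequalities will be used repeatedly. First, each $\pi\in\bar\Gamma$ has mass at most 1, and is at most $2/x$ on $[x/2,\infty)$. So, for $r\ge0$,
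$$\int_{-\infty}^{x-r}f\pi\le\frac2x\,\Phi(-r)+\phi(\max\{r,x/2\}). \tag{4.3}$$

Second, for large $x$ the functions
$$\pi_a=p+\frac{\varepsilon}{2x}1_{[-a,a]},\qquad0\le a\le x, \tag{4.4}$$
belong to $\bar\Gamma$. Let $\psi$ be credible, put $\chi(t)=\psi(x+t)$, and define $G$ as in Lemma 4.1. Taking $a=x+t$ gives
$$S(\psi,p)+\frac\varepsilon{2x}\{G(t)+\Phi(-x)\}\ge0,\qquad-x\le t\le0. \tag{4.5}$$

**Theorem 4.2.** Let $X\sim\mathcal N(\theta,1)$. For every base prior and each fixed $k$, as $x\to\infty$,
$$L(x)=(1-\alpha)R(x)+O(1),\qquad L_k(x)=R(x)+O(1).$$
In particular $L(x)\to\infty$, and $L_k(x)/L(x)\to1/(1-\alpha)$.

*Proof. Upper bounds.* Put $r=R+1$, so that $\Phi(-r)\le\phi(r)\le e^{-R}x\,m(x)$. The first term on the right of (4.3) is at most $2e^{-R}m(x)$. The second is at most $4Re^{-R}m(x)$ if $R\ge x/4$, and at most $xe^{-3x^2/32}m(x)$ if $R<x/4$. So the right side of (4.3) is $o(M/R)$.

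Let $\gamma'=\gamma+1/R$, and define $b$ by $\Phi(-b)=\alpha/4$. Let $\psi$ equal $\gamma'$ on $(x-r,x-b)$, 1 on $[x-b,x+b]$, and 0 elsewhere. For large $x$ and every $\pi\in\bar\Gamma$,
$$\int_{x-r}^\infty(\psi-\gamma')f\pi\ge\pi(x+b)\{(1-\gamma')(1-\alpha/2)-\gamma'\alpha/4\}\ge0 .$$
Consequently
$$S(\psi,\pi)=\int(\psi-\gamma')f\pi+\frac1R\int f\pi\ge\frac MR-o(M/R)>0 .$$
By Lemma 2.1, $L\le\gamma R+O(1)$. The interval $[x-r,x+b]$ is also Γ-credible, so $L_k\le R+O(1)$.

*Lower bounds.* Let $\psi$ be credible. Since $S(\psi,p)\le m(x)$ and $\Phi(-x)\le e^{-R^2/2}$, inequality (4.5) gives
$$G(t)\ge-K_0\,\phi(R),\qquad-R\le t\le0, \tag{4.6}$$
where $K_0$ depends only on $\varepsilon$.

Let $\rho(t)=1/\phi(\max\{t,-R\})$ for $t\le0$, and $\rho(t)=0$ for $t>0$. This is a mixture of the indicators $1_{(-\infty,t]}$, $-R\le t\le0$, with total weight $1/\phi(R)$. So $\int(\chi-\gamma)\phi\rho\ge-K_0$. Since $\phi\rho\le1$, with equality on $[-R,0]$, we obtain $\int\chi\ge\gamma R-K_0$.

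Now suppose that $\chi$ vanishes on $(t_1,t_2)\subset[1-R,0]$. For large $x$ we have $K_0\phi(R)\le\Phi(1-R)\le\Phi(t_1)$, so (4.6) gives
$$\Phi(t_1)-\gamma\Phi(t_2)\ge G(t_2)\ge-\Phi(t_1).$$
Since $(\log\Phi)'\ge3/4$ on $(-\infty,0]$, it follows that $t_2-t_1\le\frac43\log(2/\gamma)$. A union of $k$ intervals leaves at most $k+1$ such gaps. Hence $L_k\ge R-1-\frac43(k+1)\log(2/\gamma)$. ||

**Example 2.** If $\pi_0$ is $\mathcal N(0,\tau^2)$, then $L(x)=(1-\alpha)x/\sqrt{1+\tau^2}+O(1)$. The growth is still linear, although the ML-II posterior for the same class approaches $\mathcal N(x,1)$. If $\pi_0$ is Cauchy, then $L(x)=(1-\alpha)\sqrt{2\log x}+O(1)$.

### 4.4 The Best Choice of Base Prior

Example 2 shows that heavier tails slow the growth. The next theorem determines how far this can be taken.

**Theorem 4.3.** Let $X\sim\mathcal N(\theta,1)$, and let $g$ be positive and nondecreasing on $[1,\infty)$. The following are equivalent.

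(i) There are a base prior and a constant $K$ such that, for all large $x$,
$$L(x)\le(1-\alpha)g(x)+(1+\alpha)z+K/g(x).$$

(ii) $\displaystyle\int_1^\infty x^{-1}e^{-g(x)^2/2}\,dx<\infty$.

*Proof. (ii) implies (i).* For $x\ge3$ put $g_1(x)=\min\{g(x),2\sqrt{\log\log x}\}$. The integral in (ii) still converges with $g_1$ in place of $g$, and $g_1\to\infty$. Hence
$$\pi_0(\theta)\propto\int_3^\infty s^{-2}\phi(\theta/s)\,e^{-g_1(s)^2/2}\,ds \tag{4.7}$$
defines a base prior. Keeping only $s\in[x/2,x]$ shows that $p(2x)\ge c_1x^{-1}e^{-g_1(x)^2/2}$ for $x\ge6$, with $c_1>0$.

Write $g_1=g_1(x)$. Take $b=z+1/g_1$, $r=g_1+K_1/g_1$ and $\psi(\theta)=\chi_{r,b}(\theta-x)$. For large $x$ we have $\alpha-(1+\alpha)\Phi(-b)\ge c_2/g_1$, with $c_2>0$. Also $\Phi(-r)\le e^{-K_1}e^{-g_1^2/2}/g_1$. By Lemma 4.1(a) and (4.3), every $\pi\in\bar\Gamma$ satisfies
$$S(\psi,\pi)\ge(c_1c_2-2e^{-K_1})\,\frac{e^{-g_1^2/2}}{x\,g_1}-\phi(x/2).$$

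Choose $K_1$ so that the first factor is positive. Since $g_1\le2\sqrt{\log\log x}$, the right side is then positive for large $x$. Thus $L(x)\le\gamma g_1+(1+\alpha)z+K/g_1$, with $K=\gamma K_1+1+\alpha$. This gives (i), because $\gamma u+K/u$ is increasing for large $u$.

*(i) implies (ii).* By Theorem 4.2, $R\le g+O(1)$, and so $g\to\infty$. Let $N=2^j$. We show that, for large $j$,
$$e^{-g(2N)^2/2}\le j^{-2}+O(Np(N)). \tag{4.8}$$
This suffices, since $g$ is monotone and $\sum_j2^jp(2^j)<\infty$.

We may assume that $g(2N)<2\sqrt{\log j}$. Then $R(2N)=O(\sqrt{\log j})$, so $m(2N)\ge N^{-3/2}$ for large $j$. Since $m(2N)\le\pi_0(3N/2)+\pi_0(0)\Phi(-N/2)$, it follows that $p(3N/2)\ge N^{-2}$.

Thus $\log p$ falls by only $O(\log N)$ across $[N,3N/2]$. This interval contains $\lfloor N^{3/4}/4\rfloor$ nonoverlapping intervals of length $2N^{1/4}$. On one of them $\log p$ falls by at most $N^{-1/2}$. Let $x$ be its midpoint. The normal mass outside it is negligible compared with $N^{-1/2}p(x)$, so, uniformly in $\psi$,
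$$S(\psi,p)=p(x)\{G(\infty)+O(N^{-1/2})\}.$$

Put $H=1+\varepsilon/(2xp(x))$. Then $H\to\infty$ and $H=O(N)$. Dividing (4.5) by $p(x)$ shows that every credible $\psi$ satisfies
$$G(\infty)+(H-1)G(t)\ge-O(N^{-1/2}),\qquad-x\le t\le0 .$$
Let $u=\sqrt{2\log H}$, which is $O(\sqrt{\log N})$. Lemma 4.1(b) and (4.2) give
$$L(x)\ge\gamma u+(1+\alpha)z-O(1/u).$$
Comparison with (i) shows that $u\le g(x)+O(1/g(x))$, and so $u^2\le g(x)^2+O(1)$. Therefore
$$e^{-g(2N)^2/2}\le e^{-g(x)^2/2}=O(1/H)=O(Np(N)),$$
which proves (4.8). ||

**Corollary 4.1.** Let $X\sim\mathcal N(\theta,1)$. For every base prior and each fixed $k$,
$$\limsup_{x\to\infty}\frac{L(x)}{\sqrt{2\log\log x}}\ge1-\alpha,\qquad\limsup_{x\to\infty}\frac{L_k(x)}{\sqrt{2\log\log x}}\ge1 .$$
There is a scale mixture of normal priors for which both are equalities.

*Proof.* The integral in Theorem 4.3 diverges if $g^2=2\log\log x$ for large $x$. It converges if $g^2=2\log\log x+4\log\log\log x$ for large $x$, and then (4.7) supplies the prior. The statements about $L_k$ follow from Theorem 4.2. ||

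**Comments.** 1. With arbitrary contaminations, Huber's formula (Berger and Berliner (1983), Theorem 2.3) forces every robust credible set to contain $\{f>\eta_0\}$. Since $M=o(1/x)$, its length is at least $2\sqrt{2\log x}$ for large $x$, whatever the base prior. So unimodality does permit much slower growth, but it cannot give bounded length.

2. Theorems 4.2 and 4.3 also hold when $q$ ranges over the densities that are unimodal about 0, or symmetric and unimodal about 0, as in Sivaganesan and Berger (1989). The upper bounds used only that $\pi\ge p$, that $\pi$ is unimodal about 0, and that $\int\pi\le1$. The lower bounds used only the functions (4.4). These are limits of priors with symmetric unimodal contaminations, obtained by spreading the unused mass uniformly over $[-n,n]$.

## 5. Conclusions

The results place two limits on extending the theory of optimal robust regions to unimodality preserving contaminations.

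**I. Form.** Under (A1) and (A2) there is still a description by finitely many constants, but it describes an inclusion function. In large regular samples centered away from the prior mode, and under strong conflict for a normal mean, that function is not the indicator of a set. Every Γ-credible set can then be improved upon, and Theorem 2.2 gives the price of using only $k$ intervals.

**II. Size.** For a normal mean, unbounded growth under conflict does not depend on implausible point mass contaminations. Symmetric uniform contaminations already produce it, for every base prior. A good choice of $\pi_0$ reduces the growth to $(1-\alpha)\sqrt{2\log\log x}$, and no choice does better along all large $x$.

## Appendix

**Verification of Example 1.** Here $fp$ is $M$ times the $\mathcal N(8/3,2/3)$ density, and $M=.012803\ldots$. Thus
$$\alpha M>.00064,\qquad\eta_0<.00338,\qquad h<.339 .$$
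Suppose that a smallest set $C$ exists, and apply Lemma 3.1.

*Case 1: $l\le0$.* Then $c\le h\phi(4)<.00005$. This contradicts (3.4), which requires $7c\ge\alpha M$.

*Case 2: $l>0$.* Since $\phi(3.08)>.0034>\eta_0$, we have $l<.92$. Hence
$$c=f(l)p(l)<f(.92)p(.92)<.00064 .$$
By the symmetry of $fp$ about $8/3$, the set $C$ contains $(l,4.4)$. As $f\pi^*$ decreases beyond 4, $C$ is an interval, with endpoints $l$ and $u$, say.

Because $p>.04$ on $[0,2.6]$, the function $\pi=\max(p,\,.04\cdot1_{[0,7]})$ has mass at most $.8+(.04)(4.4)<1$. So $\pi\in\bar\Gamma$, and $\int f\pi<.053$. Credibility of $C$ under $\pi$ requires
$$.04\{\Phi(3)-\Phi(u-4)\}\le(.05)(.053),$$
which gives $u>5.4$.

Finally, $\pi^*=p$ to the left of $l$, and $\pi^*\le c/f(u)$ to the right of $u$. Therefore
$$\int_{C^c}f\pi^*\le M\,\Phi(-2.13)+c\,\frac{\Phi(-1.4)}{\phi(1.4)}<.00022+.00035<\alpha M,$$
contradicting (3.1). ||
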